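# Convex Approximations Can Be Exponentially Better than Every Self-Concordant Barrier for a Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct cones on which a changing family of convex approximations outperforms every single self-concordant barrier. For each fixed $\delta\in(0,\frac12)$ and infinitely many $N$, we give a cone in $\mathbb R^N$ defined by $O(N)$ conic quadratic inequalities. Around every interior point, the cone is approximated by $O(\ln N)$ of them. An interior-point method based on these approximations solves every strictly feasible and solvable conic program over the cone. After an initial phase that depends logarithmically on the starting point, it takes $O(\sqrt{\ln N}\ln\ln N)$ Newton steps per digit of accuracy.

In contrast, every self-concordant barrier for the cone has parameter at least $N^{1-\delta}$. Moreover, for every logarithmically homogeneous such barrier, there is a program on which path-following needs $\Omega(N^{1/2-\delta})$ steps to halve the optimality gap. This holds for straight steps of any length in a multiplicative neighborhood of constant width. The exponents $1$ and $\frac12$ are best possible.

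**Keywords:** convex optimization, self-concordant barriers, convex approximations, interior-point methods, conic quadratic programming, lower bounds

**AMS Subject Classification:** 90C25, 90C51, 90C60, 52A41

# 1 Introduction

When a convex set is described by very many constraints, interior-point theory offers two ways to avoid paying for all of them:

- find a better barrier for the set itself,
- replace the set by approximations which have better barriers.

Let $\mathbf K\subset\mathbb R^N$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $\mathcal M$ be an affine subspace which meets $\operatorname{int}\mathbf K$. We write $x\le_{\mathbf K}y$ for $y-x\in\mathbf K$. Consider the problem

$$\min\{\langle c,x\rangle : x\in\mathbf K\cap\mathcal M\}.\tag{1}$$

The *gap* of a feasible point is its objective value minus the optimal value. A self-concordant barrier (s.c.b.) for $\mathbf K$ with parameter $\vartheta$ leads to methods which need $O(\sqrt\vartheta)$ Newton steps per digit of accuracy [10]. For this reason, the smallest barrier parameter is the usual measure of how difficult a cone is for interior-point methods.

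Tunçel and Nemirovski [13] developed the second approach. For packing and covering sets, they constructed approximations whose barrier parameters depend only logarithmically on the number of constraints, but polynomially on the inverse of the accuracy. They also proposed using such barriers in cutting-plane methods that never drop a constraint.

Since then, the first approach has advanced a great deal. Efficiently computable exact barriers with parameter nearly linear in the number of variables are now known for polytopes (Lee and Sidford [7]) and for spectrahedra (Song and Zhang [12]). One may therefore suspect that approximations only stand in for an exact barrier which has not been found yet. This suggests a basic question. *If a cone can be approximated everywhere by sets with good barriers, must it have one good barrier?*

We show that the answer is negative, by an exponential margin. To state the result, let $F$ be a barrier for $\mathbf K$ and suppose that the feasible set of (1) is compact. The *central path* consists of the minimizers $x(t)$ of $t\langle c,x\rangle+F(x)$ on $\mathcal M$, for $t\ge0$, and $x(0)$ is the *analytic center*. For $\Gamma\ge1$, put

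$$\mathcal N(\Gamma):=\{x\in\mathbf K\cap\mathcal M:\ x\le_{\mathbf K}\Gamma x(t)\text{ for some }t\ge0\}.$$

For the nonnegative orthant, this means that no variable exceeds $\Gamma$ times its value at $x(t)$. The usual short-step neighborhoods lie in $\mathcal N(2)$.

**Theorem 1.1** *For every $\delta\in(0,\frac12)$ there is a constant $C$ with the following property. For infinitely many $N$, there is an explicit proper cone $\mathbf K\subset\mathbb R^N$, defined by at most $CN$ conic quadratic inequalities whose coefficients are rationals of at most $N^\delta$ bits, such that:*

*(i) For every compact section $G=\mathbf K\cap\mathcal M$ meeting $\operatorname{int}\mathbf K$, at most $C\ln N$ of the inequalities define a set $\tilde G\subseteq\mathcal M$ with*

$$x+\left(1-\tfrac1N\right)(\tilde G-x)\subseteq G\subseteq\tilde G$$

*for some $x\in G$. The set $\tilde G$ has an explicit s.c.b. with parameter at most $2C\ln N$.*

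*(ii) There is an interior-point method which, started at $x^0\in\mathcal M\cap\operatorname{int}\mathbf K$, reduces the gap in (1) by any factor $\epsilon\in(0,1)$ within*

$$C\sqrt{\ln N}\,\ln\ln N\,\ln(2s/\epsilon)$$

*Newton steps, provided that some optimal solution satisfies $x^*\le_{\mathbf K}sx^0$, where $s\ge1$.*

*(iii) Every s.c.b. for $\mathbf K$ has parameter at least $N^{1-\delta}$. The same holds for one of the compact sections of $\mathbf K$.*

*(iv) For every logarithmically homogeneous s.c.b. for $\mathbf K$, whatever its parameter, there is a problem (1) with compact feasible set on which the following holds for all $\Gamma\ge1$. Every polygonal curve in $\mathcal N(\Gamma)$ which starts at the analytic center and halves the gap has at least $N^{1/2-\delta}/\sqrt\Gamma$ segments.*

The theorem has three consequences:

- Approximation is useful beyond the low-accuracy regime. Renewed as the method proceeds, approximations can give an iteration bound, at all accuracies, which is exponentially smaller than the $\sqrt\vartheta$ bound of any exact barrier.
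- For conic quadratic constraints, the ability to drop constraints cannot in general be replaced by a better barrier.
- The optimal barrier parameter is not controlled, even up to a polynomial, by the local geometry of the cone.

Every proper cone in $\mathbb R^N$ has a logarithmically homogeneous s.c.b. with parameter $N$ (Lee and Yue [8]). So, up to $\delta$, our cones are as bad for barriers as a cone can be.

The idea of the construction is as follows. We place small Lorentz cones at the leaves of a tree and couple them so that, near any point, only the constraints along one root-to-leaf path matter. Nevertheless, there is an increasing chain of points which visits every leaf while its overall scale grows comparatively little. A barrier must decrease at every visit, and its total decrease is limited by its parameter.

Earlier lower bounds on barrier parameters come from polyhedral corners [10], recession directions [9], and cross-ratios (Hildebrand [6]). Güler and Tunçel [5] determined the optimal parameter of homogeneous cones. In Section 4.2 we show that the recession-direction bound gives only $O(\ln N)$ for our cones.

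On the algorithmic side, Nesterov and Todd [11] proved that the factor $\sqrt\vartheta$ is necessary for feasible short-step primal-dual methods with a given barrier. Allamigeon, Gaubert and Vandame [1] obtained a lower bound for polygonal path-following which is valid for all barriers; their count is accumulated over a very large reduction of the gap. We borrow from that work the counting of segments in multiplicative neighborhoods and the use of widely separated scales. The idea that a heavily weighted redundant constraint pushes the central path to the boundary appears in Deza, Nematollahi and Terlaky [4]. Adding and deleting constraints in barrier methods is also classical [2, 3]. What is new here is a cone on which *no* barrier avoids the first effect, while the second technique is fast on *all* problems.

The reader should keep the scope of the theorem in mind. The cones are designed for the purpose, and we count Newton steps in exact arithmetic. Part (iv) concerns straight steps and barriers chosen for the cone, as is usual in conic optimization. For a barrier tailored to one particular feasible set, we claim only the bound in (iii).

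Section 2 defines local approximations and gives an interior-point method for any cone which has them. Section 3 presents the cones. Sections 4 and 5 prove the two lower bounds, and Section 6 chooses the parameters and deduces Theorem 1.1.

# 2 Barriers and Local Approximations

## 2.1 Basic facts

Throughout, $O(1)$ denotes a positive absolute constant. Let $G$ be a closed convex set with nonempty interior and containing no line. A *$\vartheta$-s.c.b.* for $G$, where $\vartheta\ge1$, is a convex $\mathcal C^3$ function $F$ on $\operatorname{int}G$ which tends to $+\infty$ at the boundary and satisfies

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad |DF(x)[h]|\le\sqrt\vartheta\,\|h\|_x,$$

where $\|h\|_x^2:=D^2F(x)[h,h]$. For subsets of $\mathcal M$, interiors are taken relative to $\mathcal M$. A barrier for a cone is *logarithmically homogeneous* if $F(tx)=F(x)-\vartheta\ln t$ for all $t>0$.

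For $x\in\operatorname{int}G$ and $y\in G$, the following facts are standard [9, 10]:

$$\|h\|_x\le1\ \Rightarrow\ x+h\in G,\tag{2}$$

$$DF(x)[y-x]\le\vartheta.\tag{3}$$

We also need

$$\|y-x\|_x\le2\vartheta+2-DF(x)[y-x].\tag{4}$$

To see this, let $R:=\|y-x\|_x$ and $\phi(t):=F(x+t(y-x))$. Self-concordance gives $\phi''(t)\ge R^2/(1+tR)^2$. Hence $\phi'(\frac12)\ge\phi'(0)+R^2/(2+R)\ge\phi'(0)+R-2$, while $\phi'(\frac12)\le2\vartheta$ by (3).

If $G=\mathbf K$ is a cone, then (3) gives $DF(x)[z]\le0$ for $z\in\mathbf K$, and $-DF(x)[x]\le\vartheta$. Therefore, for $x,y\in\operatorname{int}\mathbf K$ and $t\ge1$,

$$x\le_{\mathbf K}ty\ \Rightarrow\ F(y)\le F(x)+\vartheta\ln t.\tag{5}$$

We say that a compact convex set $Q$ has *asymmetry at most $a$* at $x$ if $x-(z-x)/a\in Q$ for all $z\in Q$. When $Q\subseteq\mathbf K$, this implies

$$z\le_{\mathbf K}(1+a)x\qquad\forall z\in Q.\tag{6}$$

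We use the classical two-stage path-following method as a subroutine.

**Lemma 2.1** ([10], Section 3.2) *Let $F$ be a $\vartheta$-s.c.b. for a compact convex set $Q$. Suppose we are given an interior point at which $Q$ has asymmetry at most $a$, where $a\ge1$.*

*(a) In $O(1)\sqrt\vartheta\ln(2\vartheta a)$ Newton steps, one finds $y\in\operatorname{int}Q$ with $|DF(y)[h]|\le\frac12\|h\|_y$ for all $h$.*

*(b) For every linear function $\ell$ and $\epsilon\in(0,1)$, in $O(1)\sqrt\vartheta\ln(2\vartheta a/\epsilon)$ Newton steps one finds $y\in\operatorname{int}Q$ with $\ell(y)-\min_Q\ell\le\epsilon(\max_Q\ell-\min_Q\ell)$.*

By (2) and (4), the set $Q$ has asymmetry at most $4\vartheta+4$ at the point produced in (a).

## 2.2 Local approximations

**Definition 2.1** *Let $x\in\operatorname{int}\mathbf K$ and $\lambda\ge2$. A $(\vartheta,\lambda)$-approximation of $\mathbf K$ at $x$ is a proper cone $\mathbf K'\supseteq\mathbf K$, equipped with a $\vartheta$-s.c.b., such that*

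$$x\le_{\mathbf K'}y\le_{\mathbf K'}\lambda x\ \Rightarrow\ y\in\operatorname{int}\mathbf K.$$

By scaling, the same conclusion holds whenever $ax\le_{\mathbf K'}y\le_{\mathbf K'}\lambda ax$ for some $a>0$. Local approximations yield approximations of entire feasible sets.

**Proposition 2.1** *Let $G=\mathbf K\cap\mathcal M$ be compact and meet $\operatorname{int}\mathbf K$. Let $\mathbf K'$ be a $(\vartheta,\lambda)$-approximation of $\mathbf K$ at the centroid $x$ of $G$, with $\lambda>N+2$. Put $\tilde G:=\mathbf K'\cap\mathcal M$ and $\eta:=(N+2)/\lambda$. Then*

$$x+(1-\eta)(\tilde G-x)\subseteq G\subseteq\tilde G.$$

**Proof.** Only the first inclusion needs proof. By the classical Minkowski–Radon theorem, $G$ has asymmetry at most $N$ at its centroid.

Let $z\in\tilde G$. For $0\le\theta\le1-\eta$, put $y_\theta:=(1-\theta)x+\theta z$, so that $y_\theta\ge_{\mathbf K'}\eta x$. The function $b(\theta):=\min\{b:y_\theta\le_{\mathbf K'}bx\}$ is continuous, and $b(0)=1$.

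Whenever $b(\theta)\le N+2=\lambda\eta$, we have $y_\theta\in G$, and then $b(\theta)\le N+1$ by (6). So $b$ never takes a value in $(N+1,N+2]$. By continuity $b\le N+1$ throughout, and $y_{1-\eta}\in G$. ■

## 2.3 The interior-point method

The next result shows that approximations of fixed quality suffice for optimization to arbitrary accuracy.

**Theorem 2.1** *Suppose that a $(\vartheta,140\vartheta)$-approximation of $\mathbf K$ is available at every interior point. Let $x^0\in\mathcal M\cap\operatorname{int}\mathbf K$, and let (1) have an optimal solution $x^*\le_{\mathbf K}sx^0$, where $s\ge1$. Then, for every $\epsilon\in(0,1)$, the method below reduces the gap by the factor $\epsilon$ within*

$$O(1)\sqrt\vartheta\,\ln(2\vartheta)\,\ln(2s/\epsilon)$$

*Newton steps. The method does not need to know $s$.*

**Proof.** Write $\ell(x):=\langle c,x\rangle$. We may assume that $\ell$ is not constant on $\mathcal M$. Put $b:=32\vartheta+36$ and $a:=2(b+1)$, so that $a\le140\vartheta$.

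$1^0$. *One stage of the method.* Given $x\in\mathcal M\cap\operatorname{int}\mathbf K$, let $\mathbf K'$ be the approximation at $x$, with barrier $F'$. Set

$$Q:=\{z\in\mathcal M:\ x/2\le_{\mathbf K'}z\le_{\mathbf K'}(b+1)x\}.$$

This is a compact subset of $\operatorname{int}\mathbf K$, with the $2\vartheta$-s.c.b. $F'(z-x/2)+F'((b+1)x-z)$. Its asymmetry at $x$ is at most $a$.

Let $D:=\ell(x)-\min_Q\ell>0$. Then $\max_Q\ell-\min_Q\ell\le(1+a)D$. Using Lemma 2.1(b) with accuracy $1/(2+2a)$, find $y\in\operatorname{int}Q$ such that

$$\ell(y)\le\ell(x)-D/2.$$

Next, let $Q':=\{z\in Q:\ell(z)\le\ell(x)\}$. Adding $-\ln(\ell(x)-\ell(z))$ to the barrier for $Q$ gives a $(2\vartheta+1)$-s.c.b. for $Q'$.

We claim that $Q'$ has asymmetry at most $2a+1$ at its interior point $m:=(x+y)/2$. Indeed, for $z\in Q'$ and $\eta:=1/(2a+1)\le\frac14$,

$$m-\eta(z-m)=\frac{1+\eta}{2}\,y+\frac{1-\eta}{2}\left(x-\frac{z-x}{a}\right)\in Q,$$

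and the value of $\ell$ at this point is at most $\ell(x)-D/4+\eta D\le\ell(x)$.

Starting from $m$, use Lemma 2.1(a) to find a point $\hat y$ at which $Q'$ has asymmetry at most $8\vartheta+8$. The next iterate is

$$x^+:=(y+\hat y)/2.$$

The stage takes $O(1)\sqrt\vartheta\ln(2\vartheta)$ Newton steps. By construction and by (6),

$$\ell(x^+)\le\ell(x)-D/4,\qquad z\le_{\mathbf K}(8\vartheta+9)\hat y\le_{\mathbf K}\tfrac b2x^+\quad\forall z\in Q'.\tag{7}$$

$2^0$. *Progress.* Suppose that $x^*\le_{\mathbf K}sx$. Put $\theta:=\min\{\frac12,b/s\}$ and $z:=(1-\theta)x+\theta x^*$. Since $\mathbf K\subseteq\mathbf K'$, we have $z\in Q'$. From $\theta x^*\le_{\mathbf K}z$ and (7),

$$x^*\le_{\mathbf K}\max\{b,s/2\}\,x^+.$$

Thus, after $\lceil\log_2s\rceil$ stages, during which the gap does not increase, every iterate satisfies $x^*\le_{\mathbf K}bx$. From then on we may take $\theta=\frac12$, so $D$ is at least half of the current gap. By (7), each further stage multiplies the gap by at most $\frac78$. ■

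# 3 The Tree Construction

## 3.1 The cones

Fix integers $r\ge7$ and $d\ge2$, and let $n:=r^d$. Fix also an integer $A\ge n^4$, and put

$$A_j:=A^{6^j},\qquad k:=1+dr(r-1),\qquad\kappa:=\frac n{6^d}=\left(\frac r6\right)^d.$$

Consider the complete ordered $r$-ary tree of height $d$. Its leaves have height $0$ and are numbered $1,\ldots,n$ from left to right. For distinct siblings $v,w$, we write $v<w$ if $v$ is to the left of $w$.

Let $N:=3n$. A vector $x\in\mathbb R^N$ has one block $x_i=(x_{i0},\bar x_i)\in\mathbb R\times\mathbb R^2$ for each leaf $i$. Let $e$ be the vector all of whose blocks equal $(1,0,0)$. For a node $v$, let $x_v$ be the subvector of $x$ formed by the leaves below $v$, and define

$$\mu_v(x):=\text{the average of }x_{i0}\text{ over the leaves below }v,\qquad\sigma_v(x):=\|x_v-\mu_v(x)e_v\|_2.$$

Thus $\sigma_v(x)$ is the distance from $x_v$ to the line $\mathbb Re_v$. If $u$ is a descendant of $v$, then

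$$\sigma_u(x)\le\sigma_v(x),\qquad|\mu_u(x)-\mu_v(x)|\le\sigma_v(x).\tag{8}$$

For distinct siblings $v,w$ of height $j$, let

$$\gamma_{vw}:=\begin{cases}A_j^{2},&v<w,\\A_j^{-4},&v>w.\end{cases}$$

The cone $\mathbf K=\mathbf K(r,d,A)$ is defined by the $n+r(n-1)$ conic quadratic inequalities

$$\sigma_i(x)\le\mu_i(x)\quad\text{for every leaf }i,\tag{9}$$

$$\sigma_v(x)\le\gamma_{vw}\,\mu_w(x)\quad\text{for every ordered pair of distinct siblings }v,w.\tag{10}$$

Inequality (9) says that $x_i$ lies in the three-dimensional Lorentz cone $\mathbf L$. The point $e$ satisfies all inequalities strictly. Hence $\mathbf K$ is proper, and its interior is described by the strict inequalities.

## 3.2 Local approximations

Fix a leaf $i$. Its *path nodes* are $i$ and its ancestors, excluding the root. Its *side nodes* are the other siblings of the path nodes.

Let $\mathbf K_i\supseteq\mathbf K$ be defined by inequality (9) for $i$ and by those inequalities (10) which involve path and side nodes. These are $k$ inequalities. The ones among the children of the root already make $\mathbf K_i$ pointed. Summing the standard Lorentz barriers, which have the form $-\ln(\gamma^2\mu_w^2-\sigma_v^2)$, we get a $2k$-s.c.b. for $\mathbf K_i$.

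**Proposition 3.1** *For every $x\in\operatorname{int}\mathbf K$, there is a leaf $i$ such that $\mathbf K_i$ is a $(2k,A)$-approximation of $\mathbf K$ at $x$. It can be found by a single descent from the root.*

**Proof.** $1^0$. For a node $v$ other than the root, let

$$\rho_v(x):=\min_w\frac{\gamma_{vw}\,\mu_w(x)}{\mu_v(x)},$$

where $w$ ranges over the other siblings of $v$. For distinct siblings of height $j$,

$$\rho_v(x)\rho_w(x)\le\gamma_{vw}\gamma_{wv}=A_j^{-2}.$$

Descend from the root, always moving to a child with the largest $\rho_v(x)$, and let $i$ be the leaf reached. Then every side node $w$ of height $j$ satisfies $\rho_w(x)\le1/A_j$.

$2^0$. Let $x\le_{\mathbf K_i}y\le_{\mathbf K_i}Ax$. Since $x\in\operatorname{int}\mathbf K_i$, the point $y$ satisfies the inequalities of $\mathbf K_i$ strictly.

For every path or side node $v$, the function $\mu_v$ is nonnegative on $\mathbf K_i$. So $\mu_v(x)\le\mu_v(y)\le A\mu_v(x)$. Therefore every side node $w$ of height $j$ satisfies

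$$\sigma_w(y)<\rho_w(y)\,\mu_w(y)\le\frac A{A_j}\,\mu_w(y).\tag{11}$$

$3^0$. Each remaining inequality of $\mathbf K$ lies within the subtree of one side node $w$. If $w$ is a leaf, (11) is the strict form of (9).

Suppose that $w$ has height $j\ge1$. Let $u,u'$ be descendants of $w$, possibly equal. By (8) and (11), we have $\mu_{u'}(y)\ge\mu_w(y)/2$, and so

$$\sigma_u(y)\le\sigma_w(y)<2A\,A_{j-1}^{-6}\,\mu_{u'}(y)\le A_{j-1}^{-4}\,\mu_{u'}(y).$$

All coefficients in the inequalities below $w$ are at least $A_{j-1}^{-4}$. So these inequalities hold strictly, and $y\in\operatorname{int}\mathbf K$. ■

## 3.3 A long increasing chain

For $\xi\in\mathbb R^3$, let $[\xi]_i\in\mathbb R^N$ have block $i$ equal to $\xi$ and all other blocks zero. For a scalar $s$, we abbreviate $[(s,0,0)]_i$ to $[s]_i$. Let $j(l,i)$ be the height of the lowest common ancestor of the leaves $l$ and $i$. Define

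$$z^i:=\sum_{l<i}[A_{j(l,i)}]_l+\sum_{l>i}[1]_l,\qquad p^i:=z^i+[1]_i,\qquad q^i:=z^i+[A]_i,$$

and let $p^{n+1}:=A_d\,e$. Note that $p^1=e$.

**Lemma 3.1** *Let $i$ be a leaf.*

*(a) If $a>0$, $\xi\in\mathbf L$ and $\|\xi\|_2\le aA^2$, then $az^i+[\xi]_i\in\mathbf K$. If also $\xi\in\operatorname{int}\mathbf L$, this point is in $\operatorname{int}\mathbf K$.*

*(b) We have $q^i\le_{\mathbf K}(1+\frac1n)\,p^{i+1}$.*

**Proof.** $1^0$. Let $u$ be the path node of height $j$, and let $w$ be another sibling of $u$. Then $z^i_w=e_w$ if $w>u$, and $z^i_w=A_j^6e_w$ if $w<u$. In both cases,

$$\gamma_{uw}\,\mu_w(z^i)=A_j^2.$$

It follows that a vector $x$ with all blocks in $\mathbf L$ belongs to $\mathbf K$, provided that for some $a>0$:

- for every side node $w$, we have $x_w=t_we_w$ with $t_w\ge a\mu_w(z^i)$;
- for every path node $u$ of height $j$, we have $\sigma_u(x)<aA_j^2$.

Indeed, these conditions give (10) when $v$ is a path node, and $\sigma_v(x)=0$ for every other non-root node $v$. If all blocks are in $\operatorname{int}\mathbf L$, all inequalities are strict.

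$2^0$. Let $x:=az^i+[\xi]_i$. The first condition is clear, and $\sigma_i(x)\le\|\xi\|_2/\sqrt2<aA^2$. Below a path node $u$ of height $j\ge1$, the entries of $z^i$ lie in $[0,A_j]$. So $\sigma_u(x)\le a\sqrt nA_j+aA^2<aA_j^2$. This proves (a).

$3^0$. Let $x:=(1+\frac1n)p^{i+1}-q^i$. We have $p^{i+1}\ge q^i$ coordinatewise, because $j(l,i+1)\ge j(l,i)$ for $l\le i<n$; the case $i=n$ is evident. So $x\ge q^i/n$ coordinatewise. On each side node $w$ of $i$, both $p^{i+1}$ and $q^i$ are multiples of $e_w$. Thus all blocks of $x$ are in $\mathbf L$, and the first condition holds with $a=1/n$.

Let $u$ be a path node of height $j$. The entries of $q^i_u$ lie in $[0,A_j]$. The same is true of $p^{i+1}_u$ if leaf $i+1$ is below $u$. Otherwise, $p^{i+1}_u$ is a multiple of $e_u$. Hence $\sigma_u(x)\le3\sqrt nA_j<A_j^2/n$, which proves (b). ■

# 4 The Barrier Parameter

## 4.1 The lower bound

Let $F$ be a $\vartheta$-s.c.b. for $\mathbf K=\mathbf K(r,d,A)$. By Lemma 3.1(a), the points $p^i$ and $q^i$ are interior. Put

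$$\Delta_i:=F(p^i)-F(q^i).$$

**Theorem 4.1** *We have*

$$\sum_{i=1}^n\Delta_i\le\vartheta\,(6^d\ln A+1),\qquad\Delta_i\ge\ln A-\frac{4\vartheta}A\quad\forall i.\tag{12}$$

*Consequently, $\vartheta\ge\kappa/2$.*

**Proof.** $1^0$. By Lemma 3.1(b) and (5), we have $F(p^{i+1})\le F(q^i)+\vartheta/n$. Summing over $i$ and using (5) again, we get

$$\sum_i\Delta_i\le F(e)-F(A_de)+\vartheta\le\vartheta\ln A_d+\vartheta.$$

This is the first inequality in (12).

$2^0$. By Lemma 3.1(a), the function $\phi(s):=F(z^i+[s]_i)$ is defined for $0<s\le A^2$. Points with $s<0$ violate (9), so (2) gives $\phi''(s)\ge s^{-2}$. By (3), we have $\phi'(A^2/2)\le2\vartheta/A^2$. Integrating $\phi''$ from $s$ to $A^2/2$, we obtain

$$\phi'(s)\le-\frac1s+\frac{2\vartheta+2}{A^2}\le-\frac1s+\frac{4\vartheta}{A^2}\qquad(1\le s\le A).$$

Since $\Delta_i=\phi(1)-\phi(A)$, the second inequality in (12) follows.

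$3^0$. Combining the two inequalities,

$$n\ln A\le\vartheta\left(6^d\ln A+1+\frac{4n}A\right)\le2\vartheta\,6^d\ln A.\qquad■$$

**Corollary 4.1** *Let $o$ be the root. Every s.c.b. for the compact section $G_o:=\{x\in\mathbf K:\mu_o(x)=1\}$ has parameter at least $\kappa/O(1)$.*

**Proof.** The cone $\mathbf K$ is the conic hull of $G_o$. By [10, Proposition 5.1.4], a $\vartheta$-s.c.b. for a convex domain yields an $O(1)\vartheta$-s.c.b. for its conic hull. ■

The bound $\kappa/2$ does not depend on $A$. So the local approximations may be made arbitrarily accurate without lowering it.

## 4.2 Comparison with the classical bound

Nesterov's bound [9, Theorem 4.3.1] reads as follows for a proper cone $\mathbf C$. Let $x\in\operatorname{int}\mathbf C$, $h_j\in\mathbf C$ and $\alpha_j,\beta_j>0$ satisfy

$$x-\sum_j\alpha_jh_j\in\mathbf C,\qquad x-\beta_jh_j\notin\operatorname{int}\mathbf C\quad\forall j.\tag{13}$$

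Then every s.c.b. for $\mathbf C$ has parameter at least $\sum_j\alpha_j/\beta_j$.

**Proposition 4.1** *If $\mathbf C$ has a $(\vartheta,2)$-approximation at $x$, then (13) implies $\sum_j\alpha_j/\beta_j\le2\vartheta$.*

**Proof.** Let $\mathbf C'$ be the approximation. If $x-2\beta_jh_j\in\mathbf C'$, then $x/2\le_{\mathbf C'}x-\beta_jh_j\le_{\mathbf C'}x$, which contradicts (13). So Nesterov's bound applies to $\mathbf C'$ with $2\beta_j$ in place of $\beta_j$. ■

For our cones, the classical bound is therefore at most $4k$, whereas the true value is at least $\kappa/2$.

The proposition also shows why the phenomenon is absent from the usual examples. Let $\{0\}=E_0\subsetneq E_1\subsetneq\cdots\subsetneq E_m=\mathbf C$ be exposed faces, and let $h_j$ be in the relative interior of $E_j$. Take $\alpha_j:=\epsilon^j$ and $x:=\sum_j\alpha_jh_j$. Evaluating a functional which exposes $E_{j-1}$ shows that (13) holds with $\beta_j=\epsilon^j(1+O(\epsilon))$. So the classical bound tends to $m$ as $\epsilon\to0$.

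For a polyhedral cone, $m$ can be taken to be the dimension, and for a symmetric cone, the rank. These are the optimal barrier parameters [5, 8]. For such cones, local approximations improve the parameter by a factor of at most two.

# 5 Path-Following with Long Steps

A large barrier parameter does not by itself rule out fast convergence with long steps. We now bound the number of steps directly.

The neighborhood $\mathcal N(\Gamma)$ covers the usual proximity conditions. By (2), a feasible $x$ with $\|x-x(t)\|_{x(t)}\le R$ lies in $\mathcal N(1+R)$. Suppose instead that $t\langle c,x\rangle+F(x)$ exceeds its minimum by at most $\chi$. Self-concordance then gives $R-\ln(1+R)\le\chi$ for $R:=\|x-x(t)\|_{x(t)}$, so $x\in\mathcal N(2\chi+2)$.

For every leaf $i$ and $y\in\mathbb R^2$, put

$$X_i(y):=(3+y_1)\,z^i+[A(1,y_1,y_2)]_i.$$

By (9) and Lemma 3.1(a), we have $X_i(y)\in\mathbf K$ exactly when $\|y\|_2\le1$, and $X_i(y)\in\operatorname{int}\mathbf K$ when $\|y\|_2<1$. Consider the following instance of (1):

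$$\min\{-y_2:\ X_i(y)\in\mathbf K\}.\tag{$P_i$}$$

**Theorem 5.1** *Let $F$ be any logarithmically homogeneous s.c.b. for $\mathbf K(r,d,A)$. For at least half of the problems $(P_1),\ldots,(P_n)$, the following holds for all $\Gamma\ge1$. Every polygonal curve in $\mathcal N(\Gamma)$ which starts at the analytic center and halves the gap has at least*

$$\frac1{34}\sqrt{\frac{\kappa}{\Gamma\ln A}}$$

*segments.*

**Proof.** $1^0$. *Choice of the leaf.* Let $\vartheta$ be the parameter of $F$. By (12), the numbers $\Delta_i/\vartheta+1/n$ are nonnegative, and their sum is at most $6^d\ln A+2$. So at least half of the leaves satisfy

$$\frac{\Delta_i}\vartheta\le\frac{2\ln A}\kappa+\frac3n.\tag{14}$$

Fix such a leaf $i$.

$2^0$. *The barrier on the disk.* Let $\|y\|_2<1$ and $\alpha:=3+y_1\in[2,4]$. Each of the two vectors

$$\left(1+\tfrac1n\right)\alpha q^i-X_i(y),\qquad\left(1+\tfrac1n\right)X_i(y)-\alpha p^i$$

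has the form $\frac\alpha nz^i+[\xi]_i$ with $\|\xi\|_2\le5A\le\frac\alpha nA^2$. For the first vector, $\xi\in\mathbf L$ because $\alpha\ge2$. For the second, $\xi\in\mathbf L$ if $A(1-\|y\|_2)\ge4$. In these cases, Lemma 3.1(a) puts the vectors in $\mathbf K$.

Define

$$E(y):=\frac{F(X_i(y))-F(q^i)}\vartheta+\ln(3+y_1).$$

By (5) and logarithmic homogeneity,

$$E(y)\ge-\frac1n\quad\text{if }\|y\|_2<1,\qquad E(y)\le\frac{\Delta_i}\vartheta+\frac1n\quad\text{if }\|y\|_2\le1-\frac4A.\tag{15}$$

$3^0$. *The central path stays near the circle.* Write the central point as $X_i(y(t))$. Then $y(t)$ minimizes

$$-\frac t\vartheta\,y_2-\ln(3+y_1)+E(y).$$

Put $\omega:=9\ln A/\kappa$. We claim that every $y'$ with $\|y'\|_2\le1-4/A$ and $t\,y_2'=t\,y_2(t)$ satisfies

$$y_1'-y_1(t)\le\frac{8\ln A}\kappa+\frac{20}n\le\omega-\frac4A.\tag{16}$$

For the first inequality, we may assume $y_1'\ge y_1(t)$. Comparing the values at $y(t)$ and $y'$ and using (15), we get

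$$\frac{y_1'-y_1(t)}4\le\ln\frac{3+y_1'}{3+y_1(t)}\le E(y')-E(y(t))\le\frac{\Delta_i}\vartheta+\frac2n.$$

Now apply (14). The second inequality in (16) holds because $\ln A/\kappa\ge36/n$.

If $\|y(t)\|_2\le1-4/A$, apply (16) to $y':=y(t)+(1-4/A-\|y(t)\|_2,\,0)$. Otherwise, use $4/A\le\omega$. In both cases,

$$1-\|y(t)\|_2\le\omega\qquad\forall t\ge0.\tag{17}$$

For $t=0$ we may also take $y':=(1-4/A,0)$ in (16), which gives $y_1(0)\ge1-\omega$.

$4^0$. *Counting segments.* If $X_i(y)\in\mathcal N(\Gamma)$, then $\Gamma\cdot(1,y(t))-(1,y)\in\mathbf L$ for some $t$. Hence $\Gamma-1\ge\Gamma\|y(t)\|_2-\|y\|_2$, and (17) yields

$$1-\|y\|_2\le\Gamma\omega.$$

Consider a segment of the curve, with endpoints $y',y''$ and midpoint $m$ in the $y$-plane. We have

$$\|y'-y''\|_2^2=2\|y'\|_2^2+2\|y''\|_2^2-4\|m\|_2^2\le8(1-\|m\|_2)\le8\Gamma\omega.$$

If $\omega>\frac18$, the asserted bound is less than one and there is nothing to prove. Otherwise, $y_1(0)\ge1-\omega$ implies $y_2(0)\le\sqrt{2\omega}\le\frac12$. The gap at $y$ is $1-y_2$, so halving it requires $y_2$ to increase by at least $\frac14$. The number of segments is therefore at least

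$$\frac1{4\sqrt{8\Gamma\omega}}=\frac1{4\sqrt{72}}\sqrt{\frac\kappa{\Gamma\ln A}}\ge\frac1{34}\sqrt{\frac\kappa{\Gamma\ln A}}.\qquad■$$

Some dependence on $\Gamma$ is unavoidable. By (2) and (4), every feasible point satisfies $x\le_{\mathbf K}(2\vartheta+3)\,x(0)$, so $\mathcal N(2\vartheta+3)$ is the whole feasible set.

The same observation allows a comparison from a common starting point. From the analytic center of $F$, Theorem 2.1 applies with $s=2\vartheta+3$. It halves the gap of $(P_i)$ in $O(1)\sqrt k\,\ln k\,\ln(2\vartheta)$ Newton steps.

# 6 Choice of the Parameters

Take $A:=n^4$. Since $k\le dr^2\le n^2$ and $n\ge49$, we have $A\ge280k$ and $(N+2)/A\le1/N$. By Proposition 3.1, both Proposition 2.1 and Theorem 2.1 apply with $\vartheta=2k$.

**Proof of Theorem 1.1.** Fix $r$ so large that $\delta':=\log_r6<\delta$, and let $d\to\infty$. Then

$$k=O(\ln N),\qquad\kappa=(N/3)^{1-\delta'},\qquad\ln A=O(\ln N).$$

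There are $O(N)$ inequalities, and their coefficients have $O(6^d\ln A)=o(N^\delta)$ bits.

Parts (i) and (ii) follow from Proposition 2.1 and Theorem 2.1. For all sufficiently large $d$, part (iii) follows from Theorem 4.1 and Corollary 4.1, and part (iv) from Theorem 5.1. ■

Very large coefficients are not needed for a polynomial separation.

**Corollary 6.1** *Fix $d\ge2$ and let $r\to\infty$. The cones $\mathbf K(r,d,n^4)$ are defined by $O(N^{1+1/d})$ inequalities whose coefficients have $O(\ln N)$ bits. They have the following properties, with constants depending on $d$.*

- *Every s.c.b. for them has parameter $\Omega(N)$.*
- *The lower bound of Theorem 5.1 is $\Omega\big(\sqrt{N/(\Gamma\ln N)}\big)$.*
- *The method of Theorem 2.1 needs $O(N^{1/d}\ln N\,\ln(2s/\epsilon))$ Newton steps.*

**Proof.** Here $\kappa=N/(3\cdot6^d)$ and $k\le d\,n^{2/d}$. ■

# 7 Conclusion and Future Work

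Good barriers for local approximations of a cone cannot always be combined into one good barrier, and an interior-point method does not need them to be. The following questions remain open.

1. Is the exponential loss the worst possible? Suppose that a conic quadratic system is approximated everywhere, sufficiently accurately, by subsystems of $k$ inequalities. Does it have a barrier with parameter $2^{O(k)}$?
2. Can one compute, for a given conic quadratic or semidefinite system, local approximations with nearly the smallest possible parameter? By Theorem 2.1, this would give a method competitive with every barrier for that system, and sometimes exponentially better.
3. Does Theorem 5.1 have an analogue in which the barrier is chosen for the feasible set and only the objective varies?
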